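# A Tale of Oblique Cuts: Limits of Guillotine Bin Packing

Claude

*Autonomous unpublished manuscript*

## Abstract

In guillotine bin packing, given rectangles must be cut out of as few square bins as possible by straight edge-to-edge cuts. For cuts parallel to the sides of the bin, Bansal, Lodi and Sviridenko proved that a constant number of cutting stages comes asymptotically within $1+\varepsilon$ of the optimum. From this they derived an asymptotic approximation scheme.

We show that both conclusions fail if cuts may be oblique, even though the items remain axis-parallel rectangles that cannot be rotated. First, every fixed number of stages loses an asymptotic factor bounded away from 1. This happens already with two extra cutting directions, which can be arbitrarily close to the axes. Second, with unrestricted directions there is no asymptotic approximation scheme unless P = NP, even for four stages.

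If the items may be trapezoids, any single extra direction makes every fixed number of stages lose an asymptotic factor of at least $3/2$. This lower bound tends to 2 as the direction approaches an axis.

## 1. Introduction

In two-dimensional bin packing we must place given rectangles, without rotation or overlap, in the minimum number of square bins. A packing is *guillotine* if its items can be separated by repeatedly cutting a piece in two along a straight line. Following Gilmore and Gomory [9], the cuts are grouped into *stages* of parallel cuts. The number of stages measures how complicated a pattern is to produce.

Approximation algorithms for this problem assume that every cut is horizontal or vertical. Oblique cuts are used for irregular pieces, for instance of glass [3], but for axis-parallel rectangles the assumption may look harmless.

It is a real restriction. Place the rectangles $[0,0.51]\times[0,0.4]$ and $[0,0.45]\times[0.4,1]$ in the unit square, together with their images under a half-turn about its center. No horizontal or vertical cut splits this pinwheel, but the line $x=0.55-0.1y$ does.

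Packing with arbitrary straight cuts therefore lies between two well-studied problems. Packing with axis-parallel cuts has an *asymptotic polynomial time approximation scheme* (APTAS) [2]. That is, for every $\varepsilon>0$ a polynomial time algorithm uses at most $1+\varepsilon$ times the optimum number of bins, plus a constant depending on $\varepsilon$. Packing with no cutting constraint has no APTAS unless P = NP [1]. In this paper we ask whether the recursive structure of guillotine patterns alone accounts for the positive results, and we show that it does not.

### 1.1. Previous Work

Fernandez de la Vega and Lueker [6] gave an APTAS for one-dimensional bin packing. For strip packing, a small fixed number of stages is asymptotically as good as an arbitrary packing [10, 14], so oblique cuts change nothing there. Caprara, Lodi and Monaci [4] gave an APTAS for two-stage bin packing.

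Our starting point is the paper of Bansal, Lodi and Sviridenko [2] on axis-parallel cuts. Its structural theorem converts a guillotine packing into $N$ bins to one with $(1+\varepsilon)N+O_\varepsilon(1)$ bins and $O_\varepsilon(1)$ stages. Its algorithm then finds a nearly optimal packing of this kind.

The closest lower bound on stages is due to Khan, Maiti, Sharma and Wiese [11]. They show that a constant number of stages can lose a factor approaching 2 in guillotine *knapsack*. That result concerns a single bin with axis-parallel cuts. By the structural theorem of [2], such examples cannot give an asymptotic gap for bin packing with those cuts.

Bansal, Correa, Kenyon and Sviridenko [1] proved APX-hardness without a cutting constraint, and Chlebík and Chlebíková [5] gave explicit constants. These results do not settle our problem, for which the good packings must be separable by lines.

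Cuts in arbitrary directions have been studied for objects in fixed positions, notably by Pach and Tardos [12]. See [7] for the recent resolution of the axis-parallel version of that question. For bin packing with oblique cuts we know only of heuristics, such as [3].

### 1.2. Our Results

Our first result is that the structural theorem is false for oblique cuts (Theorem 1). There is a constant $c>0$ such that, for all $k$ and $N$, some set of axis-parallel rectangles has a guillotine packing into $N$ bins but needs more than $(1+c)N$ bins with $k$ stages. The good packing uses four fixed directions, while the lower bound allows all directions. The instance has $O(k)$ items per bin. Thus a nearly optimal packing can need a number of stages linear in the number of items per bin, which is the largest possible order.

Our second result is that, with unrestricted directions, guillotine bin packing of axis-parallel rectangles has no APTAS unless P = NP (Theorem 2). The same holds for $k$-stage packing, for every $k\ge4$. The reduction needs only nine large items and three oblique cuts per bin.

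The constants in these two theorems are small, and we do not compute them. For trapezoids the loss is large. If one extra direction of slope $s\in(0,1]$ is allowed, every fixed number of stages loses an asymptotic factor of at least $2-s/2$ (Theorem 3).

### 1.3. Overview of Techniques

Alternating thin horizontal and vertical items is a familiar way to force many stages in one bin [2, 11]. In the usual staircase the items get shorter as the cutting proceeds, which lets [2] round and regroup them. We use a *herringbone* between two parallel oblique lines. Its items do not get shorter, and they fit only because their ends interlock.

The main difficulty is to force the two lines. A packing could otherwise remove the slanted corridor between them, push the remaining parts together, and recover the space as an upright column. We prevent this with a *frame* of nine rectangles. A slanted ceiling fixes the order of three columns, and the widths of the rectangles then determine both walls of the corridor exactly.

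The same frame gives the hardness result. We perturb it so that its three columns prescribe the slope of the left wall, the difference of the two slopes, and the slope of the right wall. The columns then fit together only if three numbers satisfy $\alpha+\beta=\gamma$. From [1] we borrow the idea of representing a number by a pair of rectangles whose widths and heights are perturbed in opposite directions.

## 2. Preliminaries

### 2.1. Definitions

Items are convex polygons, placed by translation with disjoint interiors. Except in Section 5, they are axis-parallel rectangles. For a rectangle $r$, let $w(r)$ and $h(r)$ be its width and height. Let $\mathrm{top}(r)$ and $\mathrm{bot}(r)$ be the heights of its upper and lower edges in a packing.

**Definition 1** *A cut divides a piece of a bin in two along a line, of any direction, that misses the interiors of the items in that piece. A packing is guillotine if a sequence of cuts leaves at most one item in each piece.*

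**Definition 2** *A stage applies a finite family of parallel cuts to each current piece. The direction may depend on the piece. A packing is $k$-stage if $k$ stages leave at most one item in each piece.*

Trimming waste from a single item is free. Let $OPT(I)$ and $OPT_k(I)$ be the minimum numbers of bins in a guillotine and a $k$-stage packing of $I$. Cuts with no item on one side can be omitted, so a guillotine bin with $n$ items needs at most $n-1$ stages.

All our lower bounds on stages come from the following lemma.

**Lemma 1** *Let $r_1,\dots,r_n$ be distinct items in a $k$-stage bin, with interior points $z_1,\dots,z_n$ lying in this order on a line. If $z_n\in\mathrm{conv}(r_i\cup r_{i+1})$ for every $i<n$, then $n\le k+1$.*

**Proof:** Consider a cut of a piece containing $r_i,\dots,r_n$, where $i<n$. If $r_i$ and $r_{i+1}$ are on the same side, that side contains $z_i$ and $z_n$, and hence all of $r_i,\dots,r_n$. Otherwise the cut crosses the line between $z_i$ and $z_{i+1}$. In both cases $r_{i+1},\dots,r_n$ stay together. This applies to every cut of a stage, so after $k$ stages $r_{k+1},\dots,r_n$ are still in one piece. ∎

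### 2.2. Frames

From here through Section 4, the bin is scaled to $[0,100]^2$. It is tiled by the following *nominal* rectangles.

| Item | Size | Position |
|---|---|---|
| $T_2$ | $60\times88$ | $[40,100]\times[12,100]$ |
| $T_1$ | $40\times88$ | $[0,40]\times[12,100]$ |
| $M$, $M'$ | $79\times6$ | $[20,99]\times[0,6]$, $[20,99]\times[6,12]$ |
| $B$ | $18\times10$ | $[0,18]\times[2,12]$ |
| $A$ | $20\times2$ | $[0,20]\times[0,2]$ |
| $C$ | $2\times10$ | $[18,20]\times[2,12]$ |
| $D$ | $1\times11$ | $[99,100]\times[0,11]$ |
| $E$ | $1\times1$ | $[99,100]\times[11,12]$ |

We call $\{A,B,C\}$, $\{M,M'\}$ and $\{D,E\}$ the *columns*.

Let $0<\theta\le10^{-4}$ be an absolute constant, to be fixed in Lemma 3. Each of the eight rows of the table defines a *class*, consisting of the rectangles whose sides are within $\theta$ of the listed size. The *quota* of class $M$ is two, and every other quota is one. A *frame* is a set of nine items meeting these quotas. A bin is *complete* if it contains a frame.

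**Lemma 2** *There is an absolute constant $K$ with the following property. Suppose that an instance has exactly $N$ times the quota of each class, and possibly items in no class. In any packing into $N'$ bins, at least $N-K(N'-N)$ bins are complete. A complete bin contains no further item of any class.*

**Proof:** In the order of the table, the nominal areas are $5280$, $3520$, $474$ (twice), $180$, $40$, $20$, $11$ and $1$. Each exceeds the total of the later rows by at least 1, and actual areas are within $0.02$ of nominal ones. Hence a bin meeting the first $i-1$ quotas has no room to exceed the $i$-th quota $q_i$. This proves the last assertion, and also $N'\ge N$.

Let $f_i$ be the number of bins that miss one of the first $i$ quotas, so $f_0=0$. No bin holds more than $2\cdot10^4$ items of a class. Counting class $i$ gives
$$q_iN\le q_i(N'-f_{i-1})-(f_i-f_{i-1})+2\cdot10^4f_{i-1}.$$
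Thus $f_i\le2(N'-N)+2\cdot10^4f_{i-1}$, and so $f_8\le K(N'-N)$. ∎

For $0<\sigma\le\theta/100$, put $g^*(x)=12+\sigma x$. A frame is a *$\sigma$-frame* if $T_1$ has size $40\times(88-40\sigma)$, $T_2$ has size $60\times(88-100\sigma)$, and
$$h(D)+h(E)\ge12+98\sigma,\qquad \min\{h(M)+h(M'),\ h(A)+h(C)\}\ge12+10\sigma,\tag{1}$$
$$w(A)+\min\{w(M),w(M')\}+w(E)>100.\tag{2}$$

**Lemma 3** *If $\theta$ is small enough, the following holds for every guillotine bin containing a $\sigma$-frame and every cutting sequence for that bin. After reflecting the bin and exchanging the names $M,M'$ if necessary, every edge of a frame item is within $10^{-3}$ of its nominal position. Moreover, the sequence contains these three cuts.*

- *The **ceiling** $y=g(x)$ is the first cut that separates frame items. It has $T_1,T_2$ above it and the other seven below.*
- *The **left wall** $x=\ell_1(y)$ cuts a piece containing $A,B,C,M,M'$, and separates $A,B,C$ from $M,M'$.*
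- *The **right wall** $x=\ell_2(y)$ cuts a piece containing $M,M',D,E$, and separates $M,M'$ from $D,E$.*

*The affine functions $g,\ell_1,\ell_2$ have slopes in $[-1,1]$. Also $g\le g^*$ on $[40,100]$, and $g\le g^*(40)$ on $[0,40]$.*

**Proof:** We first determine the layout up to reordering. Consider any sequence of guillotine bins containing frames, with $\theta\to0$. In each, keep only the cuts that separate frame items. These cuts form a binary tree with nine leaves. Along a subsequence the labelled tree is constant, and the positions and cutting lines converge. The limit is a tiling of the bin by the nominal rectangles.

The limit line at the root divides the bin into two unions of tiles, so it is horizontal or vertical. By induction, every node of the tree corresponds to a rectangle that is divided by a horizontal or vertical line.

Now read the tree from the leaves upward. Two rectangles can be joined only if they have equal widths or equal heights and their union fits in the bin. The possible joins of single tiles are $T_1T_2$, $MM'$, $BC$ and $DE$. After that, $A$ can join $BC$. The three columns, all of height 12, can join one another, giving widths $21$, $80$, $99$ and $100$. Their union can join $T_1T_2$. There are no other possibilities.

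Hence the root separates $T_1T_2$ from the rest horizontally, and two vertical cuts then separate the columns. The sequence was arbitrary. So for small $\theta$ every packing is within $10^{-3}$ of such a tiling, and has the same tree with nearly the same cutting lines.

It remains to fix the order. Reflect the bin so that $T_1$ is at the upper left. The horizontal ranges of $T_1$ and $T_2$ are then exactly $[0,40]$ and $[40,100]$. Their lower edges have heights at most $g^*(40)$ and $g^*(100)$. This gives the stated bounds on $g$.

Let $x_0$ be the abscissa of the left edge of the upper one of $D,E$. By (1), $g(x_0)\ge12+98\sigma$. Hence $x_0\ge98$, and this column is the rightmost.

The affine function $g-g^*$ is at most 0 at $40$ and at least $-2\sigma$ at $x_0$. It is therefore at most $2\sigma$ on $[0,40]$, and so $g\le12+3\sigma$ on $[0,1]$. By (1), neither the upper one of $M,M'$ nor the upper one of $A,C$ has its left edge in $[0,1]$. Thus the leftmost column is $\{A,B,C\}$, with $A$ at the bottom and $C$ to the right of $B$.

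Finally, if $E$ were below $D$, the line $y=1/2$ would cross $A$, $E$ and an item of class $M$. This contradicts (2). ∎

In this layout, the corners of the items give
$$\begin{aligned}
w(A)&\le\ell_1(\mathrm{top}\,A),\\
w(B)+w(C)&\le\ell_1(\mathrm{top}\,C),\\
w(r)&\le\ell_2(\mathrm{top}\,r)-\ell_1(\mathrm{bot}\,r)&&(r=M,M'),\\
w(r)&\le100-\ell_2(\mathrm{bot}\,r)&&(r=D,E).
\end{aligned}\tag{3}$$

## 3. Failure of the Structural Theorem

**Theorem 1** *For every angle $\varphi>0$ there are constants $c,c'>0$ and two oblique directions, each within $\varphi$ of an axis, such that the following holds. For all $k,N\ge1$ there is an instance $I$ of at most $c'kN$ axis-parallel rectangles that has a guillotine packing into $N$ bins using only these two directions and the two axes, while*
$$OPT_k(I)>(1+c)N.$$

**Proof:** The instance will consist of $N$ copies of the contents of one almost full *reference bin*. Put $\zeta=10^{-3}$. We choose small positive rationals $\sigma$, $b$ and $t$, in this order, each sufficiently small in terms of the earlier ones. Only $t$ depends on $k$. In particular,
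$$\sigma\le\theta/100,\qquad \arctan\sigma<\varphi,\qquad b\le\sigma/10,\qquad t\le b/(3000k).$$

### 3.1. A Rigid Frame

Let $\ell_1^*(y)=20-\sigma y$ and $\ell_2^*(y)=99-\sigma y$. The region between these two lines is the *corridor*. Put $m=6+5\sigma$ and $x_E=99-11\sigma$. Take $T_1,T_2$ as in a $\sigma$-frame, give $B,D$ their nominal sizes, and use the following sizes for the other items.

| Item | Width | Height |
|---|---|---|
| $A$ | $20-2\sigma$ | $2$ |
| $C$ | $\ell_1^*(12+18\sigma)-18$ | $10+18\sigma$ |
| $M,M'$ | $79-\sigma m$ | $m$ |
| $E$ | $100-x_E$ | $g^*(x_E)-11$ |

This is a $\sigma$-frame: (1) is immediate, and the left side of (2) equals $100+(9-m)\sigma$. We always reflect a bin containing it as in Lemma 3.

**Lemma 4** *In every guillotine bin containing this frame, $g=g^*$, $\ell_1=\ell_1^*$ and $\ell_2=\ell_2^*$. The items $A,D,T_1,T_2$ occupy the four corners of the bin, and $E=[x_E,100]\times[11,g^*(x_E)]$. The upper right corner of $C$ lies on the left wall at height $12+18\sigma$.*

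**Proof:** The left edge of $E$ has abscissa $x_0\le x_E$, and
$$g^*(x_E)=h(D)+h(E)\le\mathrm{top}(E)\le g(x_0)\le g^*(x_0).$$
So equality holds throughout. This locates $E$ and gives $\mathrm{bot}(D)=0$. It also gives $g=g^*$, because $g-g^*$ is nonpositive on $[40,100]$ and vanishes at an interior point.

Put $d_j=\ell_j-\ell_j^*$. By (3), $d_2(0)\le0$ and $d_2(11)\le0$. Also by (3),
$$d_1(\mathrm{top}\,A)\ge\sigma(\mathrm{top}\,A-2)\ge0,\qquad d_1(\mathrm{top}\,C)\ge\sigma(\mathrm{top}\,C-12-18\sigma)\ge0.$$
For $r=M,M'$, inequality (3) says that $d_2(\mathrm{top}\,r)\ge d_1(\mathrm{bot}\,r)$. Averaging these two inequalities gives $d_2(y_2)\ge d_1(y_1)$, where $y_1$ and $y_2$ are within $10^{-3}$ of $3$ and $9$.

The point $y_1$ is interior to an interval on which $d_1\ge0$, and $y_2$ is interior to an interval on which $d_2\le0$. Both values are therefore zero, and both affine functions vanish identically. Consequently $\mathrm{top}(A)=2$, $\mathrm{top}(C)=12+18\sigma$, and every inequality in (3) is tight. The remaining assertions follow. ∎

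### 3.2. The Reference Bin

Put $a=79-\sigma(b+t)$. A *plank* is a rectangle of width $a$ and height $t$. A *stick* is a rectangle of width $\sigma t$ and height at least $b$.

Place $A,C,D,E,T_1,T_2$ as in Lemma 4, and place $B$ at its nominal position. Put $M$ and $M'$ at heights $[0,m]$ and $[m,2m]$, with their lower left corners on the left wall. Let $G$ be the part of the corridor between heights $2m$ and $2m+L$, where $L=(10-\zeta)\sigma$. For small $\sigma$, the parallelogram $G$ lies below the ceiling.

Cut along the ceiling and the walls. Then use horizontal and vertical cuts to cut out $G$ and the frame items exactly. What remains is a finite set of convex polygons that depends only on $\sigma$.

We fill $G$ with a herringbone. For $i\ge0$, put $y_i=2m+it$ and $x_i=\ell_1^*(y_i)$, and define
$$H_i=[x_i,x_i+a]\times[y_i,y_i+t],\qquad V_i=[x_i+a,x_i+a+\sigma t]\times[y_i,y_i+b].$$
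These planks and sticks lie in the corridor, and we keep those contained in $G$. For $i=0,1,\dots$, the cut $x=x_i+a$ removes $V_i$, and then the cut $y=y_{i+1}$ removes $H_i$. So they form a guillotine packing.

The planks have total height at least $L-t\ge(10-2\zeta)\sigma$. Planks and sticks together cover area at least $a(L-t)+\sigma b(L-b)$. The waste in $G$ is therefore at most $\sigma b^2+O(t)$.

We divide each remaining polygon into vertical slabs of width $\sigma t$. In each full slab we place the tallest stick that fits, if there is one. Let $\psi(x)$ be the length of the vertical chord of the polygon at $x$. As $t\to0$, the limit superior of the uncovered area is at most $\int_{\{\psi\le b\}}\psi$. Since $\psi$ is concave, the set $\{\psi\le b\}$ has length $O(b)$, so this integral is $O(b^2)$.

Thus, for all sufficiently small $t$, the reference bin wastes area at most $c_1b^2$, where $c_1$ depends only on $\sigma$. It contains $O(1/t)$ items and uses four cutting directions.

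### 3.3. Room for the Planks

**Lemma 5** *In a complete guillotine bin, the planks and $M,M'$ occupy non-overlapping ranges of heights within $[0,12+(20+\zeta)\sigma]$.*

**Proof:** All these items are wider than 78, so their ranges of heights do not overlap. Each lies below $T_1$, and hence below height $g^*(40)$. Each therefore shares heights with $D$ or $E$. So its right edge is at most 99, and its left edge is at most $20+\zeta$.

The piece cut by the ceiling contains the four corners of the bin, so it is the whole bin. The right end of each of our items is below the ceiling, and hence so is the entire item. Its upper left corner then has height at most $g^*(20+\zeta)$. ∎

Define the *deficit* $\Delta\ge0$ of such a bin as the measure of the heights in this interval that are occupied by neither a plank nor $M,M'$. The planks in the bin then have total height $(10+\zeta)\sigma-\Delta$.

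### 3.4. Few Stages Leave Waste

**Lemma 6** *A complete $k$-stage bin with $\Delta\le\sigma/100$ wastes area at least $\sigma^2b/2$.*

**Proof:** Removing the heights of $M,M'$ from $[\sigma,12+18\sigma]$ leaves at most three intervals, of total length at least $7\sigma$. Choose an interval $J_0$ of length $2\sigma$ inside one of them, and let $J$ be its middle half. We will find the waste in the corridor at heights in $J$.

*Step 1: no item has an interior point on a wall at a height in $J_0$.* It suffices to show that this part of each wall lies in the convex piece that the wall cuts.

The piece cut by the left wall contains the upper right corner of $C$. It also contains the segment joining the lower right corners of $A$ and $M$. This segment starts at $(20-2\sigma,0)$ with slope less than $1/2$, so it meets the wall below height $\sigma$.

The piece cut by the right wall contains the point $(99,0)$. It also contains the segment joining the upper left corners of $M'$ and $E$. These corners have heights at least $12$ and $12+98\sigma$, and the segment meets the wall at an abscissa above 98. So it meets the wall above height $12+18\sigma$.

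*Step 2: a stick beside a plank crosses a fixed line.* Use the coordinate $u=x+\sigma y-20$, so that the corridor is $0\le u\le79$. The *spine* is the line $u=a+\sigma t/2$.

By Step 1, a plank whose heights lie in $J_0$ is inside the corridor. Its $u$-range has length $a+\sigma t$, so the spine meets its interior.

Let $\Omega\subseteq J$ be the set of heights that meet the interior of a plank. Then $|\Omega|\ge\sigma-\Delta$. At each height in $\Omega$, a length $\sigma(b+t)$ of the corridor lies outside the plank, and only sticks can cover it. Call a stick *right* if it has an interior point in the corridor, at a height $y\in\Omega$, to the right of the plank. Define *left* sticks similarly.

At such a height $y$, the vertical center line of a right stick satisfies
$$a+\sigma t/2\le u\le79-\sigma t/2.$$
Let $y^*$ be the height at which this vertical line meets the spine. Then $y\in[y^*,y^*+b]$. So the stick covers area at most $\sigma tb$ to the right of planks at heights in $\Omega$.

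The vertical line through the right edge of the stick meets the right wall at height $y^*+b$, which is interior to $J_0$. By Step 1 the stick ends at or below this height. It therefore starts at or below $y^*$, and contains the point of its center line at height $y^*$. It follows that the spine runs through its interior at all heights in $(y^*-t/2,y^*)$, or at all heights in $(y^*,y^*+t/2)$. We fix one such part of the spine and call it the *trace* of the stick.

*Step 3: long runs of sticks create deficit.* Let $J_1$ be $J$ extended by $2b$ at each end. It contains the heights of all traces. Every plank meeting a height in $J_1$ has all its heights in $J_0$, and so crosses the spine.

Choose an interior point on the spine in each such plank, and a point in the trace of each right stick. List these items by the heights of their points. A *run* is a maximal block of consecutive sticks in the list. Let $\mu$ be the number of runs and $n_R$ the number of right sticks.

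The traces in a run of $j$ sticks span an interval of heights of length at least $jt/2$. No plank crosses the spine inside this span. Planks have height $t$, so they occupy only heights within $t$ of its ends. The spans of different runs are disjoint, and hence
$$n_Rt/2-2t\mu\le\Delta.\tag{4}$$

*Step 4: there are few runs.* Select one stick from each run and one plank between each two consecutive runs. Consider the selected items whose points have heights in a window $[y_0,y_0+b/2]$. Discard the first of them if it is a stick. The rest form an alternating sequence $r_1,\dots,r_n$, with points $z_1,\dots,z_n$, in which $r_1$ is a plank.

Let $r_i$ be a stick. At the height of $z_1$, the vertical line through $z_i$ passes at most $\sigma b/2$ to the left of the spine. It is inside $r_1$ there. Hence $\mathrm{bot}(r_i)\ge y_0$, and $r_i$ contains the point $p$ at height $y_0+b$ directly above $z_i$. This point is to the right of the spine, by a horizontal distance of at most $\sigma b$.

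A plank adjacent to $r_i$ in the sequence contains a point $p'$ equally far to the left of the spine, at height at least $y_0$. The midpoint of $p$ and $p'$ is on the spine, at height at least $y_0+b/2$. So the convex hull of any two consecutive items contains $z_n$, and Lemma 1 gives $n\le k+1$.

At most $5\sigma/b$ windows cover $J_0$. Therefore $\mu\le5(k+2)\sigma/b\le15k\sigma/b$. Now (4) gives
$$n_Rt\le2\Delta+60k\sigma t/b\le\sigma/25.$$

A half-turn about the center of the part of the corridor at heights in $J$ exchanges left and right in Steps 2–4. So the same bound holds for left sticks. The uncovered area at heights in $\Omega$ is thus at least
$$(\sigma-\Delta)\,\sigma b-2\cdot\frac{\sigma}{25}\cdot\sigma b\ \ge\ \frac{\sigma^2b}{2}.\qquad∎$$

### 3.5. Counting the Bins

Choose $b$ so that $c_1b^2\le\sigma^2b/8$. Take $t=c_2/k$ for a sufficiently small constant $c_2$. Let $I$ consist of $N$ copies of the items in the reference bin, so that $|I|=O(kN)$.

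Suppose that $I$ has a $k$-stage packing into at most $(1+c)N$ bins. By Lemma 2, between $(1-Kc)N$ and $N$ bins are complete. There are at most $(K+1)cN$ other bins, and each holds planks of total height at most 100. For small $c$, the deficits of the complete bins therefore sum to at most
$$(10+\zeta)\sigma N-(10-2\zeta)\sigma N+100(K+1)cN\le4\zeta\sigma N.$$
So at most $0.4N$ complete bins have deficit above $\sigma/100=10\zeta\sigma$. If $Kc\le0.1$, Lemma 6 applies to at least $N/2$ bins, and the total waste is at least $N\sigma^2b/4$.

On the other hand, comparing areas with the reference packing shows that the total waste is at most $N(c_1b^2+10^4c)$. This is a contradiction once $10^4c<\sigma^2b/8$. None of the conditions on $c$ involves $k$ or $N$, so Theorem 1 follows. ∎

## 4. Hardness of Approximation

**Theorem 2** *There is a constant $c>0$ such that, for every fixed angle $\varphi>0$, it is NP-hard to distinguish the following two cases. The input is a set $I$ of $9N$ axis-parallel rectangles whose sides are rational, written in binary, and at least $1/101$ of the side of the bin.*

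1. *$I$ has a 4-stage packing into $N$ bins with three oblique cuts per bin, each within $\varphi$ of an axis.*
2. *$OPT(I)\ge(1+c)N$.*

*Unless P = NP, there is no APTAS for guillotine bin packing of axis-parallel rectangles with unrestricted cutting directions, nor for its $k$-stage version for any $k\ge4$.*

### 4.1. A Numerical Matching Problem

We use the following theorem of Petrank [13]. An instance of 3-dimensional matching consists of disjoint sets $X,Y,Z$ of size $q$ and a set $F\subseteq X\times Y\times Z$. For some $\delta_0>0$, it is NP-hard to distinguish instances with $q$ disjoint triples from instances with at most $(1-\delta_0)q$, even if each element lies in at most three triples. We may assume that each element lies in at least one.

The next lemma is a gap-preserving version of the reductions with dummy copies and pairing numbers in Garey and Johnson [8].

**Lemma 7** *Let $U_1,U_2,U_3$ be multisets of $N$ positive integers each, written in binary, with $\min U_3>\max U_1$. A solution is a triple $(\alpha,\beta,\gamma)\in U_1\times U_2\times U_3$ with $\alpha+\beta=\gamma$. For some $\delta_1>0$, it is NP-hard to distinguish inputs with $N$ disjoint solutions from inputs with at most $(1-\delta_1)N$.*

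**Proof:** We first construct vectors. Treat the elements of $X\cup Y\cup Z$ and one further symbol $\omega$ as unit vectors. For $i\in\{0,1\}$, put
$$x^i=x+i\omega,\qquad y^i=y+i\omega,\qquad z^i=z-2i\omega.$$
An element lying in $d$ triples supplies one copy with superscript 0 and $d-1$ copies with superscript 1. The copies from $X$ and $Z$ go into $U_1$, and those from $Y$ go into $U_2$.

For every $(x,y,z)\in F$, also add the zero vector to $U_1$, the two vectors $x^0+y^0$ and $x^1+y^1$ to each of $U_2$ and $U_3$, and the vector $x+y+z$ to $U_3$. Each multiset now has size $N=3|F|\le9q$.

Comparing coordinates shows that the solutions are of three kinds:

- (a) $\alpha=x^i$, $\beta=y^i$, $\gamma=x^i+y^i$;
- (b) $\alpha=0$, $\beta=\gamma=x^i+y^i$;
- (c) $\alpha=z^i$, $\beta=x^i+y^i$, $\gamma=x+y+z$, where $(x,y,z)\in F$.

Given a perfect matching, assign $i=0$ to its triples and $i=1$ to the other triples of $F$. For each triple, use (a) and (c) with superscript $i$, and (b) with superscript $1-i$. This gives $N$ disjoint solutions.

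Conversely, take $N-j$ disjoint solutions. At least $q-j$ of them are of kind (c) with $i=0$. Each vector $x^0+y^0$ occurs equally often in $U_2$ and $U_3$, and kind (b) uses equally many copies from both. Only $j$ members of $U_3$ are unused. So after discarding at most $j$ of our solutions of kind (c), we can assign to each remaining one its own solution of kind (a) with the same $x^0,y^0$.

Copies with superscript 0 are unique, so this yields at least $q-2j$ disjoint triples of $F$. Hence we may take $\delta_1=\delta_0/18$.

Finally, replace the unit vectors by distinct powers of 10. The coordinates of $\alpha+\beta-\gamma$ have absolute value at most 6, so the solutions are unchanged. Let $R_0$ be an integer exceeding the absolute values of all the resulting numbers. Add $R_0$, $3R_0$ and $4R_0$ to the members of $U_1$, $U_2$ and $U_3$, respectively. ∎

### 4.2. The Items

Let $R$ be the largest number in an input of Lemma 7. Let $\varepsilon>0$ be a sufficiently small rational constant. Throughout this section, the constants in $O(\cdot)$ are absolute. Put
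$$\lambda=\varepsilon^2/R,\qquad\eta=\lambda^2,\qquad\rho=\lambda^3,\qquad\sigma=\lambda^4,\qquad\nu=\lambda^5.$$
These choices ensure that
$$\rho R=\varepsilon^2\eta,\qquad\nu R=\varepsilon^2\sigma,\qquad\sigma\le\varepsilon^2\rho,\qquad\sigma\eta\le\varepsilon^2\nu.\tag{5}$$

Every number gives two items with integer *labels*:

- $\alpha\in U_1$ gives an item $A$ with label $\alpha$ and an item $C$ with label $-\alpha$;
- $\beta\in U_2$ gives two items of class $M$, with labels $\beta$ and $-\beta$;
- $\gamma\in U_3$ gives an item $E$ with label $\gamma$ and an item $D$ with label $-\gamma$.

An item with label $z$ has the following size.

| Class | Width | Height |
|---|---|---|
| $A$ | $20-2\eta+\rho(z-\varepsilon)$ | $2-\nu(z+\varepsilon)$ |
| $C$ | $2-12\eta+\rho(9z-\varepsilon)$ | $10+18\sigma-\nu(z+\varepsilon)$ |
| $M$ | $79-6\eta+\rho(3z-\varepsilon)$ | $6+10\sigma-\nu(z+\varepsilon)$ |
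| $D$ | $1+\rho(9z-\varepsilon)$ | $11-\nu(z+\varepsilon)$ |
| $E$ | $1+11\eta+\rho(2z-\varepsilon)$ | $1+99\sigma-\nu(z+\varepsilon)$ |

We add $N$ nominal copies of $B$, and $N$ copies each of the items $T_1,T_2$ of a $\sigma$-frame. The resulting instance $I$ has polynomial encoding length. By (5), every frame formed from its items is a $\sigma$-frame. In particular, the left side of (2) is at least $100+3\eta-O(\rho R)>100$.

### 4.3. From Solutions to Bins

**Lemma 8** *If $\alpha+\beta=\gamma$, then the six items of these numbers, together with $B,T_1,T_2$, have a 4-stage packing in one bin with three oblique cuts.*

**Proof:** Use the ceiling $g^*$ and the walls
$$\ell_1(y)=20-\eta y+\rho\alpha(3-y),\qquad\ell_2(y)=99-\eta y+\rho\gamma(9-y).$$
Put $A,D,T_1,T_2$ in their corners. Put $B$ and $C$ on top of $A$, with left edges at 0 and 18. Put $E$ on top of $D$, against the right side of the bin. Starting from the floor, stack $M$ with label $\beta$ and then $M'$ with label $-\beta$, with their lower left corners on the left wall.

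Both $\ell_1$ and $\ell_2$ are decreasing, so the items are on the correct sides of the walls provided (3) holds. If we substitute the nominal heights of the edges and use $\beta=\gamma-\alpha$, each of its six inequalities has slack exactly $\varepsilon\rho$. The actual heights differ from the nominal ones by $O(\sigma)=O(\varepsilon^2\rho)$. So (3) holds.

The ceiling is increasing, so below it we need only check the upper left corners of $B,C,M',E$. The top of $B$ is below 12. The tops of $C,M',E$ are $2\varepsilon\nu$ below $g^*(18)$, $g^*(20)$ and $g^*(99)$. Their left edges are within $O(\eta)$ of $18$, $20$ and $99$, which changes $g^*$ by only $O(\sigma\eta)=O(\varepsilon^2\nu)$.

Stage 1 cuts the ceiling. Stage 2 cuts the left wall and separates $T_1$ from $T_2$. Stage 3 cuts the right wall and separates $A$ from $B,C$. Stage 4 separates the three remaining pairs. ∎

### 4.4. From Bins to Solutions

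**Lemma 9** *In every complete guillotine bin, reflected as in Lemma 3, the labels of $A$, $M$ and $E$ form a solution.*

**Proof:** Write the three cuts of Lemma 3 as
$$\ell_1(y)=20-\eta y+\rho\,d_1(y),\qquad\ell_2(y)=99-\eta y+\rho\,d_2(y),\qquad g(x)=g^*(x)+\nu\,e(x),$$
where $d_1,d_2,e$ are affine. Let $z_r$ be the label of item $r$. Put
$$s_1=z_A+z_C,\qquad s_2=z_M+z_{M'},\qquad s_3=z_D+z_E.$$

The three stacks $(A,C)$, $(M,M')$ and $(D,E)$ lie below height $12+100\sigma$. The heights of their items are within $O(\sigma)$ of nominal, so the horizontal edges of these items are within $O(\sigma)$ of their nominal positions. The walls have bounded slopes. Hence (3) and (5) give the following inequalities, each up to an error $O(\varepsilon)$:
$$\begin{aligned}
z_A&\le d_1(2),&9z_C&\le d_1(12),\\
3z_M&\le d_2(6)-d_1(0),\qquad&3z_{M'}&\le d_2(12)-d_1(6),\\
9z_D&\le-d_2(0),&2z_E&\le-d_2(11).
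\end{aligned}\tag{6}$$

The line $y=11.5$ crosses $B,C,M',E$, whose widths are within $O(\eta)$ of nominal. So the left edges of $C,M',E$ are within $O(\eta)$ of $18,20,99$. At these edges $g$ takes values in $[12,12+100\sigma]$, so its slope is $O(\sigma)$. The upper left corners of these three items lie below the ceiling. By (5), again up to errors $O(\varepsilon)$,
$$-s_1\le e(18),\qquad-s_2\le e(20),\qquad-s_3\le e(99).\tag{7}$$
Lemma 3 also gives
$$e(40)\le0,\qquad e(100)\le0.\tag{8}$$

We claim that all eleven inequalities are tight up to $O(\varepsilon)$. The *slack* of an inequality is its right side minus its left side. Put
$$S=\tfrac9{10}s_1+\tfrac32s_2+\tfrac{18}{11}s_3,\qquad\kappa=\tfrac9{10}+\tfrac32+\tfrac{18}{11}.$$

- Weight the slacks in (6), row by row, by $\frac9{10},\frac1{10},\frac12,\frac12,\frac2{11},\frac9{11}$. Their sum is $d_1(3)+(d_2(9)-d_1(3))-d_2(9)-S=-S$.
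- Weight the slacks in (7) by $\frac9{10},\frac32,\frac{18}{11}$. Their sum is $S+\kappa e(\bar x)$, where $\bar x=208.2/\kappa\approx51.6$.
- Since $40<\bar x<100$, the slacks in (8) can be given fixed positive weights so that their sum is $-\kappa e(\bar x)$.

So a fixed positive combination of the eleven slacks is zero. Each slack is at least $-O(\varepsilon)$, and therefore each has absolute value $O(\varepsilon)$. This proves the claim.

Tightness in (8) gives $e=O(\varepsilon)$ on $[0,100]$. Tightness in (7) then gives $s_j=O(\varepsilon)$. The $s_j$ are integers, so they are zero.

Put $\alpha=z_A$ and $\gamma=z_E$, so that $z_C=-\alpha$ and $z_D=-\gamma$. The first and last rows of (6) now give, on $[0,12]$,
$$d_1(y)=\alpha(3-y)+O(\varepsilon),\qquad d_2(y)=\gamma(9-y)+O(\varepsilon).$$
The middle row gives $z_M=\gamma-\alpha+O(\varepsilon)$, and hence $z_M=\gamma-\alpha$. This label is positive because $\min U_3>\max U_1$, so it is a member of $U_2$. ∎

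**Proof of Theorem 2:** If there are $N$ disjoint solutions, Lemma 8 gives case 1. For small $\varepsilon$, its oblique cuts are within $\varphi$ of the axes.

Suppose instead that there are at most $(1-\delta_1)N$ disjoint solutions. By Lemma 9, distinct complete bins give disjoint solutions. By Lemma 2, a guillotine packing into $N'$ bins therefore satisfies $N-K(N'-N)\le(1-\delta_1)N$. This is case 2 with $c=\delta_1/K$.

An APTAS for any of the stated versions would distinguish the two cases for all $N$ above some constant. Inputs of Lemma 7 with smaller $N$ can be solved by enumeration. ∎

## 5. One Extra Direction and Two Trapezoids

We return to the unit square. Up to a symmetry of the square, every oblique direction has a slope $s\in(0,1]$.

**Theorem 3** *For every $s\in(0,1]$, $k\ge1$ and $\varepsilon>0$ there are two trapezoids with the following property. For every $N$, some instance $I$ made of translates of them has a guillotine packing into $N$ bins, while*
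$$OPT_k(I)\ge(2-s/2-\varepsilon)N.$$
*All sides of the trapezoids, and all cuts of the packing into $N$ bins, are horizontal, vertical or of slope $s$.*

**Proof:** Let $0<\delta\le1/64$, $t=2s\delta$ and $f(x)=s(x-1/2+\delta)$. Define
$$P=\{x\ge0,\ 0\le y\le t,\ y\ge f(x)\},\qquad Q=\{x\le1,\ y\ge0,\ f(x)-t\le y\le f(x)\}.$$
Both have width $1/2+\delta$. For $i\ge0$, let $P_i$ and $Q_i$ be their translates by $(0,it)$, and keep those that lie in the bin. There are at least $(2-s/2)/t-2$ of them. For $i=0,1,\dots$, the cut $y=f(x)+it$ removes $Q_i$, and then the cut $y=(i+1)t$ removes $P_i$.

Let $I$ consist of $N$ copies of these items. We show that a $k$-stage bin holds at most $1/t+O(k/s)$ items. The theorem then follows by taking $\delta$ small.

Every item in a bin has an interior point on the midline $x=1/2$. Choose one for each item, and list the items by the heights of these points. A *run* is a maximal block of consecutive items of the same shape.

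Each item lies in the strip of vertical thickness $t$ bounded by its parallel sides. It has this full thickness over a horizontal range of length $1/2-\delta$. Two translates in one bin differ horizontally by at most $1/2-\delta$, so their strips have disjoint interiors. Thus the points of a run of $j$ items span a height of at least $(j-2)t$. A bin with $\mu$ runs therefore holds at most $1/t+2\mu$ items.

To bound $\mu$, select one item from each run. Consider the selected items whose points lie in a window of height $s/16$. Their shapes alternate. Say that an item *reaches left* if its interior meets $x=1/4$, and *reaches right* if its interior meets $x=3/4$. Every item does at least one of these.

A $Q$ listed after a $P$ cannot reach left if that $P$ does. Indeed, $s/4>s/16+2t$, so their vertical order at $x=1/4$ would be the reverse of their order on the midline, and their interiors would meet. Likewise, a $P$ listed after a $Q$ cannot reach right if that $Q$ does.

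Call an item *rising* if it is a $P$ that reaches left or a $Q$ that reaches right. We have just shown that the successor of a rising item is rising. So the rising items form a final segment of the sequence in the window.

For two consecutive rising items, take a point of the $P$ on $x=1/4$ and a point of the $Q$ on $x=3/4$. Their midpoint lies on the midline, at least $s/8-t>s/16$ above the bottom of the window. So Lemma 1 applies, and there are at most $k+1$ rising items.

Among the other items, every $P$ reaches right and every $Q$ reaches left. The corresponding midpoints lie below the window. Lemma 1, applied in the reverse order, bounds the number of these items by $k+1$ as well.

Hence $\mu\le2(k+1)\lceil16/s\rceil$, as required. ∎

## 6. Conclusions

The structural theorem and the approximation scheme of [2] both depend on the cuts being parallel to the sides of the bin. The first becomes false with two further directions, and the second is impossible with unrestricted directions unless P = NP. In both cases the items remain axis-parallel rectangles, and an arbitrarily small tilt suffices.

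Our hardness proof uses a number of distinct slopes that grows with the instance. We do not know whether an APTAS exists for every fixed finite set of directions. By Theorem 1, such a scheme could not in general restrict itself to a bounded number of stages. We also leave open whether a single extra direction already defeats the structural theorem for rectangles, as it does for trapezoids.

## References

[1] N. Bansal, J. R. Correa, C. Kenyon and M. Sviridenko. 2006. Bin packing in multiple dimensions: inapproximability results and approximation schemes. *Mathematics of Operations Research* 31:31–49.

[2] N. Bansal, A. Lodi and M. Sviridenko. 2005. A tale of two dimensional bin packing. In *Proceedings of the 46th IEEE Symposium on Foundations of Computer Science (FOCS)*, 657–666.

[3] J. A. Bennell, M. Cabo and A. Martínez-Sykora. 2018. A beam search approach to solve the convex irregular bin packing problem with guillotine cuts. *European Journal of Operational Research* 270:89–102.

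[4] A. Caprara, A. Lodi and M. Monaci. 2005. Fast approximation schemes for two-stage, two-dimensional bin packing. *Mathematics of Operations Research* 30:150–172.

[5] M. Chlebík and J. Chlebíková. 2009. Hardness of approximation for orthogonal rectangle packing and covering problems. *Journal of Discrete Algorithms* 7:291–305.

[6] W. Fernandez de la Vega and G. S. Lueker. 1981. Bin packing can be solved within $1+\varepsilon$ in linear time. *Combinatorica* 1:349–355.

[7] R. Gajjala, R. Raman and S. Ray. 2026. Guillotine cuts for rectangle packings and independent sets. arXiv:2612.06102.

[8] M. R. Garey and D. S. Johnson. 1979. *Computers and Intractability*. W. H. Freeman.

[9] P. C. Gilmore and R. E. Gomory. 1965. Multistage cutting stock problems of two and more dimensions. *Operations Research* 13:94–120.

[10] C. Kenyon and E. Rémila. 2000. A near-optimal solution to a two-dimensional cutting stock problem. *Mathematics of Operations Research* 25:645–656.

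[11] A. Khan, A. Maiti, A. Sharma and A. Wiese. 2021. On guillotine separable packings for the two-dimensional geometric knapsack problem. In *Proceedings of the 37th Symposium on Computational Geometry (SoCG)*. arXiv:2103.09735.

[12] J. Pach and G. Tardos. 2000. Cutting glass. *Discrete & Computational Geometry* 24:481–495.

[13] E. Petrank. 1994. The hardness of approximation: gap location. *Computational Complexity* 4:133–157.

[14] S. S. Seiden and G. J. Woeginger. 2005. The two-dimensional cutting stock problem revisited. *Mathematical Programming* 102:519–530.
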